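\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lead}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\smallskip\noindent{\em #1}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}
\frenchspacing
\title{Barab\'asi Queueing Model with Inherited Priorities:\\ from Exponent $1$ to Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the growing task list of Gabrielli and Caldarelli, equivalent to Invasion Percolation on a Cayley tree, when priorities are inherited. A task of priority $y$ generates tasks of priority $\rho y+\xi$, with $0\le\rho<1$. The noise $\xi$ has a positive log-concave density and finite exponential moments of every positive order. We prove that a stationary waiting time distribution exists and we estimate its average over windows $(\tau,3\tau]$. For each fixed $\rho$ this average is of order $\tau^{-3/2}$. When $\rho\to1$ at fixed $\tau$ it is of order $1/(\tau\log^2\tau)$. In the joint limit its rescaled log-log plot converges to an explicit curve, whose slope moves from $-1$ to $-3/2$ and then stays constant. The two exponents proposed as distinct universality classes of human dynamics thus appear, in this model, as the two ends of one law.
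\end{abstract}
\maketitle

Priority queues were introduced in the study of human activity to explain broad {\em waiting time distributions} (WTD) $P_W(\tau)\sim\tau^{-\alpha}$ \cite{bara}. Two universality classes have been proposed: $\alpha=1$ for electronic mail and web browsing, and $\alpha=3/2$ for letters \cite{OB,V06} (see \cite{Malm} for a different reading of the data). They are usually attributed to two different mechanisms, a list of fixed length and a list of variable length.

Here we obtain both exponents from a single growing list, in which the most urgent task is always executed. The one new ingredient is that a task inherits part of the priority of the task that generated it. First we construct the stationary state. Then we bound the WTD on both sides by avalanche frequencies, uniformly in the strength of inheritance. From this we derive the exponent $3/2$, the exponent $1$ for strong inheritance, and the whole crossover between them on the logarithmic scale. Lastly we bound the speed at which the stationary state can be approached.

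For a list of fixed length, the exponent $1$ arises when random choices become rare, and it then concerns a vanishing fraction of the tasks \cite{V05}. Lists of variable length with independent priorities give $3/2$ \cite{GL}, and other values can be obtained by making the arrivals heavy tailed \cite{MKK}. Gabrielli and Caldarelli \cite{GC} let each executed task generate $m\ge2$ new ones. They identified this process with Invasion Percolation (IP) on a tree and found the exponent $3/2$ for both waiting times and avalanches. Rigorous results for related models with independent priorities are in \cite{FS,AGK}.

The mapping of \cite{GC} gives each task a parent, but leaves their priorities unrelated. If instead priorities perform a random walk along the tree, the dynamics is the greedy search of Aldous \cite{Ald}. Its avalanches are killed branching random walks, whose sizes are known from \cite{AB,Aid,AHZ}. Such a walk is critical for only one value of its drift. We shall see that with a weak restoring force the queue selects this value by itself.

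The model is as follows. Tasks are the vertices of a rooted tree in which every vertex has $m\ge2$ children. The root has an arbitrary real priority. A vertex $e$ with parent $\hat e$ has priority
\be
y_e=\rho\,y_{\hat e}+\xi_e,\qquad \rho=1-\delta\in[0,1),
\ee
where the $\xi_e$ are independent copies of a variable $\xi$. {\em We assume throughout that $\xi$ has an everywhere positive log-concave density $f$, and that $\EE e^{\theta\xi}<\infty$ for all $\theta>0$.} Its distribution function is $F$.

Initially the list contains the root. At step $t$ the task of highest priority, $X_t$, is executed and replaced by its children. The waiting time of a task is the number of steps between the execution of its parent and its own. Only the order of the priorities matters, so $\rho=0$ is the model of \cite{GC}.

Let $\PP_y$ be the law with root priority $y$. The {\em $x$-avalanche} $\A_x$ consists of the root and of all vertices joined to it by a line of descent whose priorities, apart from that of the root, exceed $x$. Its size is $Z_x$. Its {\em leaves} are the children of members that are not members. There are $(m-1)Z_x+1$ of them if $Z_x<\infty$.

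To state the result put
\be
\psi(\theta)=\log m+\log\EE e^{\theta\xi},\qquad b_*=\min_{\theta>0}\frac{\psi(\theta)}{\theta},
\ee
and let $\theta_*$ be the minimizer. For $b\ge b_*$ let $\theta_-(b)\le\theta_+(b)$ be the positive roots of $\psi(\theta)=b\theta$, and let $A_\pm(b)=\int_{b_*}^b\theta_\pm(r)\,dr$. The ratio $\theta_+/\theta_-$ increases continuously from $1$ to $\infty$. Let $\bar b$ be the point where it equals $2$, and let $\bar s=A_+(\bar b)$. For $s\ge0$ define $b(s)$, $a(s)$ and $I(s)$ by
\be
A_+(b(s))=\min(s,\bar s),\qquad a(s)=\frac{\theta_+(b(s))}{\theta_-(b(s))},\qquad I(s)=\int_0^s\Big(1-\frac1{a(r)}\Big)dr .
\ee
Set $J(s)=I(s)/s$, with the limiting values $J(0)=0$ and $J(\infty)=1/2$. Positive constants $c,C$ may change from line to line. They depend only on $m$ and $f$, unless a subscript shows a further dependence.

\lead{Theorem.} {\em The model has the following properties.}

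1) {\em For every $\rho$ there is a threshold $h$ such that $\liminf_tX_t=h$ almost surely. The fraction of the first $n$ executed tasks with waiting time $\tau$ converges almost surely to a probability distribution $P_W(\tau)$. Neither $h$ nor $P_W$ depends on the initial priority. As $\rho\to1$ we have $\delta h\to b_*$.}

{\em In what follows $S$ is the size $Z_h$ under $\PP_h$, and $\bar P_W(\tau)=(2\tau)^{-1}\sum_{\tau<t\le3\tau}P_W(t)$.}

2) {\em For every fixed $\rho$ and all $\tau\ge1$,}
\[
\bar P_W(\tau)\ge c_\rho\tau^{-3/2},\qquad P_W(\tau)\le C_\rho\tau^{-3/2},\qquad c_\rho\tau^{-1/2}\le\PP(S\ge\tau)\le C_\rho\tau^{-1/2}.
\]

3) {\em For every fixed $\tau\ge2$,}
\[
\liminf_{\rho\to1}\bar P_W(\tau)\ge\frac{c}{\tau\log^2\tau},\qquad \limsup_{\rho\to1}P_W(\tau)\le\frac{C}{\tau\log^2\tau}.
\]

4) {\em If $\rho\to1$ and $\tau\to\infty$ with $(1-\rho)\log\tau\to s\in[0,\infty]$, then}
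\[
\bar P_W(\tau)=\tau^{-1-J(s)+o(1)},\qquad \PP(S\ge\tau)=\tau^{-1+J(s)+o(1)}.
\]

By 4), the exponent is $1$ in the whole range $1\ll\log\tau\ll1/\delta$. With both axes multiplied by $\delta$, the log-log plot of $\bar P_W$ tends to the curve $-s-I(s)$. Its local exponent is
\be
\alpha(s)=2-\frac1{a(s)} .
\ee
This rises from $1$ to $3/2$ on $[0,\bar s]$ and equals $3/2$ afterwards. For standard Gaussian noise $\theta_\pm(b)=b\pm\sqrt{b^2-2\log m}$, and the curved part is
\be
s=\frac{\log m}{2}\,(a-1-\log a),\qquad I=\frac{\log m}{2}\Big(a-\frac1a-2\log a\Big),\qquad 1\le a\le2 .
\ee

The picture behind the proof is this. A task of priority $y$ passes to its children the drift $-\delta y$, so the threshold settles where the local branching random walk is nearly critical. About once in $e^{A_+(b)/\delta}$ steps a line of descent climbs to the priority $b/\delta$. It then releases about $e^{A_-(b)/\delta}$ tasks. These bursts are rarer for larger $b$, and beyond $\bar b$ they no longer dominate the variance.

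We begin with the threshold. Two monotonicity properties will be used freely. With the noises fixed, $Z_x$ is nondecreasing in the root priority and nonincreasing in $x$. Also $Z_x$ under $\PP_x$ is stochastically nonincreasing in $x$, since $y-x$ is updated to $\rho(y-x)+\xi-\delta x$.

As in Sznitman's treatment of the Gaussian free field on a tree \cite{Szn}, we use the operator
\be
M_xg(y)=m\int_x^\infty f(z-\rho y)\,g(z)\,dz .
\ee
Thus $M_x^kg(y)$ is the $\PP_y$-mean of the sum of $g$ over the $k$-th generation of $\A_x$. For each $\theta>0$, $M_x$ is Hilbert--Schmidt on $L^2((x,\infty),e^{-2\theta y}dy)$, because $\int f(w)^2e^{2\theta w}dw$ and $\int_x^\infty e^{-2\theta\delta y}dy$ are finite. The Cauchy--Schwarz inequality gives $|M_xg(y)|\le C_\theta e^{\theta\rho y}\|g\|$ for every real $y$.

Jentzsch's theorem \cite{Sch} says that a compact integral operator with strictly positive kernel has a simple positive eigenvalue, larger in modulus than the rest of the spectrum, with positive right and left eigenvectors. Call them $\lambda(x)$, $\varphi_x$ and $\nu_x$, the last viewed as a probability measure. Our spaces are nested and positive eigenvectors are unique, so these objects do not depend on $\theta$. Hence $\varphi_x$ grows more slowly than any exponential, and $\nu_x$ has all exponential moments. We extend $\varphi_x$ to the real line by the eigenvalue equation. It is nondecreasing, being proportional to $\lim_k\lambda(x)^{-k}M_x^k1$.

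The function $\lambda$ is continuous, since the kernel is continuous in $x$ in Hilbert--Schmidt norm. It is strictly decreasing, since for $x<x'$
\[
\lambda(x)\,\nu_x(\varphi_{x'})=\nu_x(M_x\varphi_{x'})>\nu_x(M_{x'}\varphi_{x'})=\lambda(x')\,\nu_x(\varphi_{x'}).
\]
Define $b_0$ by $m\PP(\xi>b_0)=1$. Testing with $g=1$ gives $\lambda(x)>1$ if $\delta x<b_0$. Testing with $g(y)=e^{\theta_*y}$ gives $\lambda(x)<1$ if $\delta x>b_*$. So there is a unique $h$ with $\lambda(h)=1$, and
\be
b_0\le\delta h\le b_* .\label{range}
\ee
We drop the index $h$ from $M_h,\varphi_h,\nu_h$ and normalize $\varphi(h)=1$.

\lead{Lemma 1.} {\em Fix $\theta,\eta>0$ and $b\in\mathbb R$, and put $\kappa=\psi'(\theta)-b$. There is an $n\ge1$ such that, for all small $\delta$,}
\[
M_x^n\one_{(y+\kappa n,\infty)}(y)\ge e^{n[\psi(\theta)-\theta\psi'(\theta)-\eta]}\qquad\mbox{\em whenever } y\le b/\delta,\ \ x\le\min(y,y+\kappa n).
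\]

\pf{Proof.} Along a line of descent started at $y\le b/\delta$, the $k$-th priority minus $y$ is at least $\sum_{j\le k}\rho^{k-j}\xi_j-(1-\rho^k)b/\delta$. As $\delta\to0$ this tends to $\Sigma_k-kb$, where $\Sigma_k=\xi_1+\dots+\xi_k$. The left side is therefore, in the limit and uniformly in $x,y$, at least
\[
m^n\,\PP\big(\Sigma_k>k\psi'(\theta)\mbox{ for all }k\le n\big)\ge\frac{m^n}{n}\,\PP\big(\Sigma_n>n\psi'(\theta)\big).
\]
The inequality holds because a finite sequence with positive sum has a cyclic shift with positive partial sums. By Cram\'er's theorem the last expression is $e^{n[\psi(\theta)-\theta\psi'(\theta)]+o(n)}$. \done

For $\theta<\theta_*$ we have $\psi(\theta)>\theta\psi'(\theta)$. Taking $b=\psi'(\theta)$ and $x=y=b/\delta$, we get $\inf_{z\ge x}M_x^n1(z)>1$, and so $\delta h>\psi'(\theta)$ for small $\delta$. Since $\psi'(\theta_*)=b_*$, this proves $\delta h\to b_*$.

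We next estimate avalanches above the threshold. Log-concavity of $f$ implies that of $F$, so $f/F$ is nonincreasing and
\be
f(w)\ge cF(w)\qquad\mbox{for }w\le b_*+1.\label{haz}
\ee

\lead{Lemma 2.} {\em Let $x>h$, $\epsilon=\min(x-h,1)$ and $\chi(y)=\EE_yZ_x$. For $y\ge h$ and $1<a\le2$,}
\[
c\epsilon\le\nu(h,x]\le C\epsilon,\qquad \chi(y)\le\frac{C\varphi(y)}{\epsilon},\qquad \EE_yZ_x^a\le\EE_y\sum_{v\in\A_x}\chi(y_v)^a<\infty .
\]

\pf{Proof.} By (\ref{range}) and (\ref{haz}), $F(h-\rho y)/F(x-\rho y)\le e^{-c\epsilon}$. Thus the priority $y'$ of a child of a task with $y\ge h$ satisfies
\be
\PP(h<y'\le x)\ge c\epsilon\,\PP(y'\le x).\label{leaf}
\ee
Since $\nu=\nu M$, the density of $\nu$ is at most $m\|f\|_\infty$. Moreover a task with law $\nu$ has on average $m-1$ children below $h$, and $\nu(h,x]$ children in $(h,x]$. With (\ref{leaf}) this gives the first claim.

As $\lambda(x)<1$, the avalanche is finite. Iterating $\varphi=M\varphi$ shows that $\varphi(y)$ is at least the mean sum of $\varphi$ over the leaves above $h$. There $\varphi\ge1$, so (\ref{leaf}) gives $\varphi(y)\ge c\epsilon(m-1)\chi(y)$.

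Finally write $Z_x^a=\sum_{e\in\A_x}Z_x^{a-1}$. Given the priorities of the vertices $v\preceq e$ on the line from the root to a member $e$, the mean of $Z_x$ is at most $\sum_{v\preceq e}\chi(y_v)$. The function $r^{a-1}$ is concave and subadditive, hence
\[
\EE_yZ_x^a\le\EE_y\sum_{e\in\A_x}\sum_{v\preceq e}\chi(y_v)^{a-1}=\EE_y\sum_{v\in\A_x}\chi(y_v)^a .
\]
This equals $\sum_kM_x^k(\chi^a)(y)$, which is finite because $\lambda(x)<1$. \done

\pf{Proof of 1).} Let $x<h$. The sum of $\lambda(x)^{-k}\varphi_x$ over the $k$-th generation of $\A_x$ is a martingale. Its increments have second moments at most $\lambda(x)^{-2k}M_x^k(\varphi_x^2)(y)$, which is summable. Hence $\PP_y(Z_x=\infty)>0$ for all $y$.

If $\delta y\le b_0-1$, then $\A_y$ under $\PP_y$ contains a supercritical Galton--Watson tree with binomial offspring of parameters $m$ and $\PP(\xi>b_0-1)$. So each record minimum of $X_t$ below $(b_0-1)/\delta$ is the last one with conditional probability at least $c$, and $\inf_tX_t>-\infty$. Likewise each execution in $[-K,x]$ is the last such execution with conditional probability at least $\PP_{-K}(Z_x=\infty)$. It follows that $\liminf_tX_t\ge h$.

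Now let $x>h$. When a task of priority $y\le x$ is executed, nothing else in the list exceeds $x$. Its $x$-avalanche is therefore executed without interruption, and has conditional law $\PP_y$. After a finite initial period, time is partitioned into such avalanches. They are finite, so $\liminf_tX_t=h$.

Their sizes have uniformly bounded conditional second moments by Lemma 2. In particular the avalanche in progress at step $n$ has size $o(n)$. Let $\mu_n$ be the empirical law of $X_1,\dots,X_n$. For a functional $\Gamma$ of the avalanche that is bounded by a multiple of $Z_x$, the strong law for martingales gives
\be
\frac1n\sum_{\mbox{\scriptsize avalanches begun by step }n}\Gamma\;-\int_{(-\infty,x]}\EE_y\Gamma\;\mu_n(dy)\longrightarrow0 .\label{lln}
\ee
Letting $\Gamma$ count the members above a large level, we see that $(\mu_n)$ is tight.

Let $\mu$ be a limit point. The same strong law, applied to the newly created tasks, shows that $\mu$ has density at most $m\|f\|_\infty$. Only $o(n)$ tasks above $x$ are pending at step $n$, so it also shows that $\mu=\mu M$ on $(x,\infty)$. As $x>h$ is arbitrary, $\mu=\mu M$. For bounded $g\ge0$ we have $M^kg\to\varphi\,\nu(g)/\nu(\varphi)$ pointwise. Fatou's lemma then gives $\mu(\varphi)<\infty$ and $\mu\ge[\mu(\varphi)/\nu(\varphi)]\,\nu$. Both sides give $\varphi$ the same integral, so they are equal and $\mu=\nu$. Thus $\mu_n\to\nu$.

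The law of the descendants is continuous in $y$ in total variation. By uniform integrability, $\EE_y\Gamma$ is continuous on $y\le x$ for the functionals that follow. Summing a bounded continuous $g$ over the avalanche, we obtain from (\ref{lln})
\be
\int_{(h,x]}\nu(dy)\,\EE_y\sum_{v\in\A_x}g(y_v)=\nu(g).\label{ren}
\ee
This identity of measures extends to all $g\ge0$.

Let $H_{x,\tau}(y)$ be the mean number of members of $\A_x$, other than the root, with waiting time $\tau$. By (\ref{lln}), executions above $x$ with waiting time $\tau$ have frequency $\int_{(h,x]}H_{x,\tau}\,d\nu$. By (\ref{ren}) these frequencies add up to $\nu(x,\infty)$. The remaining executions have frequency $\nu(h,x]$, which vanishes as $x\downarrow h$. So the limit in 1) exists, has total mass one, and is
\be
P_W(\tau)=\lim_{x\downarrow h}\int_{(h,x]}H_{x,\tau}\,d\nu .\label{PW}
\ee
\done

We now express the WTD through the avalanches. The frequency of $x$-avalanches of size at least $t$, and its integral over levels, are
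\be
N_x(t)=\int_{(h,x]}\nu(dy)\,\PP_y(Z_x\ge t),\qquad G(t)=\int_h^\infty N_x(t)\,dx .
\ee
Both are nonincreasing in $t$, and $\sum_{t\ge1}N_x(t)=1$ by (\ref{ren}). Integration over levels is an idea from Maslov's scaling theory of backward avalanches \cite{Mas,PMB}. The constants in the next lemma do not depend on $\rho$.

\lead{Lemma 3.} {\em For all $\tau\ge1$,}
\[
P_W(\tau)\le C\,G(\tau),\qquad \bar P_W(\tau)\ge c\int_h^{h+1}N_x(3\tau)\,dx .
\]

\pf{Proof.} Assign each task $e$ to its most recent ancestor $v$ of lower priority, if there is one. Between the executions of $v$ and $e$ only descendants of $v$ are executed. Hence the waiting time of $e$ depends only on the subtree of $v$. Let $D(y)$ be the $\PP_y$-mean number of tasks assigned to the root with waiting time $\tau$. If the root priority is at most $x$, every other member of $\A_x$ is assigned to a member. Also every task assigned to a member other than the root is a member. So (\ref{ren}) gives
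\[
\int_{(x,\infty)}D\,d\nu\le\int_{(h,x]}H_{x,\tau}\,d\nu\le\nu(D),
\]
and $P_W(\tau)=\nu(D)$ by (\ref{PW}).

Fix $x$. For $v\in\A_x$ let $R_v$ be the number of members executed from $v$ onwards, $v$ included. If $\hat e\in\A_x$, let $\zeta_e$ be the number of members in the subtree of $e$, and put $R^e=R_{\hat e}-\zeta_e$. Otherwise put $R^e=0$. The variable $R^e$ does not depend on the priorities in the subtree of $e$.

Suppose that $y_e=x$ exceeds the root priority. Then $e$ is assigned to the root exactly when $\hat e\in\A_x$. In that case it is executed immediately after $\A_x$, with waiting time $R^e$. Integrating over $y_e$, we get the exact formula
\be
P_W(\tau)=\int_h^\infty dx\int_{(h,x]}\nu(dy)\;\EE_y\sum_ef(x-\rho y_{\hat e})\,\one\{R^e=\tau\}.\label{exact}
\ee

Condition on all priorities outside the subtree of $e$, with $\hat e\in\A_x$, and put $w=x-\rho y_{\hat e}$. We claim that $f(w)\le C\,\PP(\zeta_e\le1)$. Let $w_0$ be a mode of $f$. If $w\ge w_0-1$, then $\PP(\zeta_e=0)\ge F(w_0-1)$, which suffices. Otherwise $y_e\in(x,x+1]$ with probability at least $f(w)$. All children of $e$ are then leaves with probability at least $F(b_0-1)^m$. This proves the claim.

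The expectation in (\ref{exact}) is thus at most $C$ times the mean number of $e$ with $R_{\hat e}\in\{\tau,\tau+1\}$. That number is at most $2m\one\{Z_x\ge\tau\}$, which gives the upper bound.

If $x\le h+1$, then $w\le b_*+1$, and (\ref{haz}) reads $f(w)\ge c\,\PP(\zeta_e=0)$. The expectation in (\ref{exact}) is then at least $c$ times the mean number of leaves with $R_{\hat e}=\tau$. Suppose that $Z_x\ge3\tau$. The last $3\tau$ steps of the avalanche create $3m\tau$ tasks. At most $3\tau$ of these are members, and $m\tau$ are created in the last $\tau$ steps. So at least $(2m-3)\tau\ge\tau$ leaves have $\tau<R_{\hat e}\le3\tau$. Summing (\ref{exact}) over this window gives the lower bound. \done

Restrict the integral in Lemma 3 to $x\ge h+1/2$, and require the first child of the root to exceed $h+1$. With Lemma 2 and (\ref{range}) this yields
\be
\bar P_W(\tau)\ge c\,\PP_{h+1}(Z_{h+1}\ge3\tau).\label{one}
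\ee
This bound will give the exponent $1$. For longer times the levels close to $h$ matter, and we need the quantities
\be
T(t)=\EE\min(S,t),\qquad B_a=\int(1+y-h)\,\varphi(y)^a\,\nu(dy),\qquad \Delta_a(t)=B_a^{1/a}\,t^{1/a-1}.
\ee
Note that $1\le B_a<\infty$. The next lemma determines both distributions whenever $T\Delta_a$ is not large.

\lead{Lemma 4.} {\em Let $1<a\le2$ and $t\ge2$. Write $T=T(t)$, $\Delta=\Delta_a(t)$ and $Q=(T\Delta)^{a/(a-1)}$. Then $T\Delta\ge c$, and}
\[
\frac{c_aT}{tQ}\le\PP(S\ge t)\le\frac Tt,\qquad \bar P_W(t/3)\ge\frac{c_a}{t\,TQ}\ \ \mbox{\em if }3\mid t,\qquad G(t)\le\frac{C_a\Delta}{t}\ \ \mbox{\em if }\Delta\le1 .
\]

\pf{Proof.} Let $\epsilon=\min(x-h,1)$ and let $k\ge1$ be an integer. We have $(Z_x-k)_+\le k^{1-a}(Z_x-1)^a$. Moreover $Z_x-1$ is the sum of the sizes of at most $m$ avalanches, rooted at the children above $x$. Lemma 2 and (\ref{ren}) give the first of the bounds
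\be
\sum_{r>k}N_x(r)\le C\epsilon^{-a}k^{1-a}\int_{(x,\infty)}\varphi^a\,d\nu,\qquad N_x(r)\le C\epsilon\,\PP(S\ge r).\label{tails}
\ee
The second follows from monotonicity and Lemma 2.

Since $\sum_rN_x(r)=1$, we get $1\le C\epsilon T+C(\Delta/\epsilon)^a$ for all $\epsilon\le1$. Taking $C\ge1$, this is also true for $\epsilon>1$. The choice $\epsilon=2C\Delta$ gives $T\Delta\ge c$.

Next let $x-h\in[c_1/(2T),c_1/T]$, with $c_1$ a small constant. By (\ref{tails}), the terms $r\le t$ contribute at most $1/2$ to $\sum_rN_x(r)$. The terms $r>k$ contribute at most $1/4$, for some $k\le C_a(T^aB_a)^{1/(a-1)}=C_atQ$. Hence $N_x(t)\ge1/(4k)$. The second bound in (\ref{tails}) and Lemma 3 now give the two lower bounds. The upper bound on $\PP(S\ge t)$ is Markov's inequality.

Finally $G(t)\le(2/t)\int_h^\infty\sum_{r>\lfloor t/2\rfloor}N_x(r)\,dx$. Bound the sum by $1$ for $x-h\le\Delta$, and by (\ref{tails}) otherwise. The integral is at most $\Delta+C_a\Delta^{1-a}t^{1-a}B_a=(1+C_a)\Delta$. \done

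To bound $T$, mark each task independently with probability $\gamma$. Let $u(y)$ be the $\PP_y$-probability that $\A_x$ contains a mark. It is nondecreasing in $y$ and satisfies
\be
u=1-(1-\gamma)(1-M_xu/m)^m .\label{ghost}
\ee
Take $x=h$ and $\gamma=1/t$, and put $r=Mu/m$. Since $(1-r)^m\ge1-mr+r^2$, we have $u\le\gamma+Mu-r^2$. Integration against $\nu=\nu M$ gives $\nu(r^2)\le\gamma$, and hence $\nu(u^2)\le C/t$. Also $u(h)=\EE[1-(1-1/t)^S]\ge cT(t)/t$. Therefore
\be
T(t)\le Ct\,u(h),\qquad u(y)^2\,\nu(y,\infty)\le C/t\quad(y\ge h).\label{key}
\ee
In particular $T(t)\le C\sqrt t$, uniformly in $\rho$.

\pf{Proof of 2).} Apply Lemmas 3 and 4 with $a=2$. We have $\Delta=\sqrt{B_2/t}$, so $c\sqrt{t/B_2}\le T\le C\sqrt t$ and $Q\le CB_2$. The finitely many $t$ not covered by Lemma 4 are absorbed in the constants. \done

For Gaussian noise and $\rho=1/m$, which is the free field, the tail $t^{-1/2}$ of the critical cluster was obtained by \v{C}ern\'y and Locher \cite{CL}.

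We turn to strong inheritance. Consider the branching random walk on the same tree, started at $0$, with steps $\xi-b$. Let $Z^b_w$ be the size of its $w$-avalanche. We use the following theorem of A\"{\i}d\'ekon \cite{Aid}, sharpened in \cite{AHZ}. Suppose that the steps are independent and non-lattice, and that their moment generating function attains its minimum $1/m$ at a positive point inside its domain. Then the total progeny of the walk killed below $0$ has tail of order $1/(n\log^2n)$. These hypotheses hold for $b=b_*$, so
\be
\frac{c}{n\log^2n}\le\PP(Z_0^{b_*}\ge n)\le\frac{C}{n\log^2n}\qquad(n\ge2).\label{aid}
\ee

\pf{Proof of 3).} Whether an avalanche has at least $n$ members is decided by its first $n$ generations. Since $\delta h\to b_*$ and the noise has a density, the probability in (\ref{one}) converges to $\PP(Z_0^{b_*}\ge3\tau)$. This gives the lower bound.

For $h\le y\le x$, every step in $\A_x$ is at most $\xi-\delta h$. Hence $G(\tau)\le\int_0^\infty\PP(Z^{\delta h}_w\ge\tau)\,dw$. For $\tau\ge2$ the integrand is at most $m\PP(\xi>b_0+w)$, so dominated convergence applies. Put $p(z)=\PP(Z^{b_*}_{-z}\ge(\tau-1)/m)$. Looking at the children of the root, we get
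\[
\limsup_{\rho\to1}G(\tau)\le m\int_0^\infty\EE\big[p(\xi-b_*-w);\ \xi-b_*>w\big]\,dw .
\]
Forcing $\lceil z\rceil$ successive steps larger than $1$ along one line shows that $p(z)\le e^{C(z+1)}p(0)$ for $z\ge0$. As $\xi$ has all positive exponential moments, the integral is at most $Cp(0)$. Now use (\ref{aid}) and Lemma 3. \done

The crossover requires upper bounds on $B_a$ and on $T$ that match on the scale $e^{1/\delta}$. They come from the next two lemmas.

\lead{Lemma 5.} {\em If $b_*<b\le\bar b$ and $a=\theta_+(b)/\theta_-(b)$, then}
\[
\limsup_{\delta\to0}\,\delta\log B_a\le aA_-(b)-A_+(b).
\]

\pf{Proof.} Take $b_*<b_1<\bar b$ and $b_2=\bar b+1$. On $[b_1,b_2]$ let $\vartheta_\pm=\theta_\pm\mp\eta$, and extend these functions continuously by constants. Choose $\eta>0$ so small that $\vartheta_\pm$ lie strictly between $\theta_-$ and $\theta_+$ on $[b_1,b_2]$, and that $\vartheta_+(b_2)>2\vartheta_-(b_2)$. Then $\psi(\vartheta_\pm(r))-r\vartheta_\pm(r)\le-2\sigma$ on $[b_1,b_2]$ for some $\sigma>0$. Define the increasing functions
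\[
V_\pm(y)=\exp\int_h^y\vartheta_\pm(\delta z)\,dz .
\]

For $y\ge h$ put $r=\min(\delta y,b_2)\in[b_0,b_2]$. The functions $\vartheta_\pm$ are bounded and uniformly continuous. By dominated convergence, uniformly in $y\ge h$,
\[
\frac{MV_\pm(y)}{V_\pm(y)}\le m\,\EE\frac{V_\pm(y-r+\xi)}{V_\pm(y)}=e^{\psi(\vartheta_\pm(r))-r\vartheta_\pm(r)}+o(1).
\]
Let $y_1=b_1/\delta$. For small $\delta$ we thus have $MV_\pm\le e^{-\sigma}V_\pm$ on $[y_1,\infty)$, and $MV_\pm\le CV_\pm$ on $[h,y_1]$.

Since $\nu(V_+)=\nu(MV_+)$ is finite, it follows that $\nu(V_+)\le CV_+(y_1)/(1-e^{-\sigma})$. The supremum $K$ of $\varphi/V_-$ on $[h,\infty)$ is finite too. On $[y_1,\infty)$ this ratio is at most $e^{-\sigma}K$, because $\varphi=M\varphi$. So $K$ is the supremum over $[h,y_1]$, and $K\le\varphi(y_1)$.

On $[h,y_1]$ we have $\varphi(y)\ge\PP(\xi>b_2+1)\,\varphi(y+1)$. Hence both $\varphi(y_1)$ and $V_+(y_1)$ are at most $e^{C(y_1-h+1)}$. Now use
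\[
B_a\le K^a\,\nu(V_+)\,\sup_{y\ge h}\frac{(1+y-h)\,V_-(y)^a}{V_+(y)} .
\]
Beyond $b_2/\delta$ the ratio $V_-^a/V_+$ decays exponentially, at a rate independent of $\delta$. Since $\delta h\to b_*$,
\[
\limsup_{\delta\to0}\,\delta\log B_a\le C(b_1-b_*)+\max_{b_*\le r\le b_2}\int_{b_*}^r(a\vartheta_--\vartheta_+).
\]
Let $\eta\to0$ and then $b_1\to b_*$. The function $aA_--A_+$ is maximal where $\theta_+/\theta_-=a$, that is at $b$. \done

\lead{Lemma 6.} {\em Fix $b>b_*$, write $\theta_\pm=\theta_\pm(b)$, and fix $0<\eta<\theta_-$. There is a $c_0=c_0(b,\eta)\in(0,1]$ with the following property for all small $\delta$. Let $h\le x\le y\le y'\le b/\delta$, and let $g:\mathbb R\to[0,1]$ be nondecreasing with $g\ge1-(1-M_xg/m)^m$. Then}
\begin{align}
\nu(y',\infty)&\ge c_0\,e^{-(\theta_++\eta)(y'-y)}\,\nu(y,\infty),\label{p1}\\
g(y)&\ge c_0\,e^{-(\theta_++\eta)(y'-y)}\,g(y'),\label{p2}\\
g(y')&\ge c_0\min\big\{1,\ e^{(\theta_--\eta)(y'-y)}\,g(y)\big\}.\label{p3}
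\end{align}

\pf{Proof.} For $\theta=\theta_\pm$ the number $\kappa=\psi'(\theta)-b$ has sign $\pm$, and $\psi(\theta)-\theta\psi'(\theta)=-\theta\kappa$. Apply Lemma 1 with error $\eta'=\eta|\kappa|/2$, and put $\ell=|\kappa|n$.

For $\theta=\theta_+$, the identity $\nu=\nu M^n$ and monotonicity give $\nu(z+\ell,\infty)\ge e^{-(\theta_++\eta)\ell}\,\nu(z,\infty)$ for $h\le z\le b/\delta$. Iteration proves (\ref{p1}).

For either sign, choose $k\in(0,m^{-n}]$ such that $1-(1-r)^m\ge e^{-\eta'}mr$ for $0\le r\le km^n$. Put $\tilde g=\min(g,k)$. Start from $g\ge\tilde g(z+\kappa n)\one_{(z+\kappa n,\infty)}$ and apply the assumed inequality $n$ times. The lower bounds obtained stay below $km^n$, so Lemma 1 gives
\[
g(z)\ge e^{-\theta\kappa n-\eta\ell}\,\tilde g(z+\kappa n)\qquad\mbox{if } z\le b/\delta,\ \ x\le\min(z,z+\kappa n).
\]
For $\theta_+$ this implies $\tilde g(z)\ge e^{-(\theta_++\eta)\ell}\tilde g(z+\ell)$. For $\theta_-$ it implies $\tilde g(z)\ge\min\{k,e^{(\theta_--\eta)\ell}\tilde g(z-\ell)\}$. Iterating, and using $\tilde g\ge kg$ and monotonicity, we get (\ref{p2}) and (\ref{p3}). \done

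By (\ref{ghost}) the lemma applies to $g=u$. It also applies to $g(y)=\PP_y(Z_x\ge t)$, since an avalanche contains the avalanches of its members.

\pf{Proof of 4).} Below, $t$ is either $\tau$ or $3\tau$, so that $\delta\log t\to s$. Lemma 3 and the monotonicity of $G$ give $\bar P_W(\tau)\le CG(\tau)$.

Suppose first that $0<s<\infty$, and put $a=a(s)\in(1,2]$. Treating $s\le\bar s$ and $s>\bar s$ separately, one checks from the definition of $I$ that
\be
I(s)=s-A_--\frac{s-A_+}{a}=\frac{s+A_+}{2}-A_-,\qquad A_\pm=A_\pm(b(s)).\label{Iform}
\ee
Lemma 5 and the first expression give $\Delta_a(t)\le e^{-(I(s)-o(1))/\delta}$.

Fix $b\in(b_*,b(s))$, so that $A_+(b)<s$. Cut $[b_*,b]$ into finitely many short intervals. Apply (\ref{p1}) and (\ref{p3}) with $x=h$ on the corresponding intervals of priorities, using the right endpoint as the parameter of Lemma 6. The first interval of priorities starts at $h$, and $\delta h\to b_*$. The exponents add up to Riemann sums for $A_\pm(b)$. Thus for every $\eta>0$ and all small $\delta$,
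\[
\nu(b/\delta,\infty)\ge e^{-(A_+(b)+\eta)/\delta},\qquad u(b/\delta)\ge c_{b,\eta}\min\big\{1,\ e^{(A_-(b)-\eta)/\delta}u(h)\big\},
\]
where $u$ is the function in (\ref{key}).

By (\ref{key}) and the first inequality, $u(b/\delta)^2\le Ce^{(A_+(b)+\eta)/\delta}/t$. This tends to zero if $\eta$ is small, so the minimum is eventually attained by its second entry. Using $T\le Ct\,u(h)$ and letting $\eta\to0$, we find
\[
\limsup\,\delta\log T(t)\le\frac{s+A_+(b)}{2}-A_-(b).
\]
As $b\uparrow b(s)$ the right side tends to $I(s)$, by (\ref{Iform}).

Since $T\Delta_a\ge c$, both upper bounds are sharp. We have $T=t^{J(s)+o(1)}$, $\Delta_a=t^{-J(s)+o(1)}$ and $Q=t^{o(1)}$. Lemma 4 gives both assertions.

If $s=\infty$, Lemma 5 gives $B_2=t^{o(1)}$. The bounds in the proof of 2) then give both assertions.

Finally let $s=0$. Fix $b>b_*$ and a small $\eta$, and use the notation of Lemma 6. All priorities within $O(\log t)$ of $h$ are eventually below $b/\delta$.

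For the lower bounds take $x=h+1$, $\gamma=c_0/(2t)$ and $y'=x+\log(1/\gamma)/(\theta_--\eta)$. Since $u(x)\ge\gamma$, (\ref{p3}) gives $u(y')\ge c_0$. On the other hand $u(y')\le\PP_{y'}(Z_x\ge t)+\gamma t$. So $\PP_{y'}(Z_x\ge t)\ge c_0/2$, and (\ref{p2}) yields
\[
\PP(S\ge t)\ge\PP_x(Z_x\ge t)\ge\tfrac12c_0^2\,\gamma^{(\theta_++\eta)/(\theta_--\eta)} .
\]
Letting $\eta\to0$ and $b\downarrow b_*$, we see that both probabilities are at least $t^{-1-o(1)}$. By (\ref{one}), so is $\bar P_W(\tau)$.

For the upper bounds, $\bar P_W(\tau)\le1/(2\tau)$ is immediate. Take $x=h$, $\gamma=1/t$ and $y'=h+(1-\eta)\log t/(\theta_++\eta)$. By (\ref{p1}), $\nu(y',\infty)\ge c_0t^{\eta-1}$, so $u(y')\to0$ by (\ref{key}). Then (\ref{p3}) forces $u(h)\le e^{-(\theta_--\eta)(y'-h)}$. In the same limit of $\eta$ and $b$ we obtain $T(t)=t^{o(1)}$, and hence $\PP(S\ge t)\le t^{-1+o(1)}$. \done

We last consider the approach to the stationary state, in which tasks below $h$ are executed with frequency zero. Start from a priority at most $h$. Each step with $X_t\le h$ begins an $h$-avalanche, whose size truncated at $n$ has conditional mean at most $T(n)$. The truncated sizes of the avalanches begun in the first $n$ steps add up to at least $n$. Taking expectations,
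\be
\frac1n\,\EE\,\#\{t\le n:\ X_t\le h\}\ \ge\ \frac1{T(n)} .
\ee
The right side is at least $cn^{-1/2}$ for every $\rho$, the rate discussed in \cite{GC} for $\rho=0$. If $\rho\to1$, $n\to\infty$ and $\delta\log n\to s$, it equals $n^{-J(s)+o(1)}$ by the proof of 4). In the range where the exponent $1$ is seen, this fraction is thus larger than any fixed negative power of $n$.

To summarize, for linear inheritance with the noises considered here, the exponent $3/2$ of the growing list always holds at long enough times. Strong inheritance places before it a regime with exponent $1$, which extends over all times with $1\ll\log\tau\ll1/(1-\rho)$. This needs no fixed list length, no heavy-tailed input and no tuning of the drift to its critical value. Along the crossover the avalanche exponent, read from the tail of $S$, is $3-\alpha(s)$ and moves from $2$ to $3/2$. The equality of the two exponents found in \cite{GC} therefore holds only in the final regime. Our lower bounds concern window averages, and we have not shown that $P_W$ converges, or remains tight, as $\rho\to1$.

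\end{document}
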